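# False Alarms: Which Nash Equilibrium Does Regret Testing Select?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foster and Young's regret testing keeps play near the set of Nash equilibria. We ask where in this set it stays. A player abandons an equilibrium only when sampling error makes a good strategy look bad, and some equilibria produce far fewer such false alarms than others. In generic games with any number of players, the unmodified rule prefers pure equilibria to mixed ones. Among pure equilibria it prefers those at which nobody would gain from *another* player's deviation. In almost every two-person game it selects a single equilibrium, which we identify explicitly. For generic two-person games without a pure equilibrium we also find the sharp sample size: below it nothing is learned, and above it play concentrates on the equilibrium with the least payoff risk.

Keywords: regret testing, equilibrium selection, stochastic stability, large deviations

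JEL Classification Numbers: C72, C73, D83.

## 1 Selecting equilibrium

Foster and Young [7] showed that two players can learn to play an approximate Nash equilibrium while seeing nothing but their own payoffs. Each tests his strategy against occasional experiments, and replaces it at random if it fails. Germano and Lugosi [8] extended a variant of this rule to generic games with more players. Neither paper says which equilibrium is played. Since the search is blind and every equilibrium passes the test in expectation, one might suppose that all equilibria get a share of the time.

The theory of stochastic stability suggests otherwise. Rare mistakes often single out one equilibrium, such as the risk-dominant equilibrium of a $2\times2$ coordination game [10, 17]. But the prediction depends on how mistake rates vary across states [1], so it matters where the rates come from. Van Damme and Weibull [14] derive them from a cost of self-control. In rules that work for general games, they have been supplied by the designer. Pradelski and Young [12] tune acceptance probabilities so as to select the pure equilibrium with the highest welfare. Closest to our setting, Yang and Wu [16] and Wang and Wu [15] add payoff-dependent exploration to hypothesis testing, and obtain equilibria that maximize the lowest transformed payoff. They make the errors of the test negligible, so that the added exploration does the selecting.

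Regret testing has no such device. Its mistakes are the errors of the test itself, and their rates are determined by the game. We show that these errors suffice for selection.

Theorem 1 gives a hierarchy for any number of players. In generic games, pure equilibria displace mixed ones. Coordination equilibria in the sense of Lewis [11] displace other pure equilibria. Berge–Nash equilibria, at which each player's opponents are doing the best they can for him [4], displace other coordination equilibria. An outcome that is best for everyone displaces all the rest. Theorem 2 gives explicit indices for choosing within these classes. Theorem 3 treats two-person games with only mixed equilibria. It also locates the sample size at which learning begins, including the constant, where [7] gives only a sufficient bound.

Two ideas that we use have precedents. Cho and Kasa [3] study an agent who discards a model when it fails a specification test, and show that the model with the largest large-deviations rate prevails. Robson and Vega-Redondo [13] show that noise in realized payoffs can favor efficiency over risk dominance.

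## 2 False alarms

A regret tester holds a mixed strategy, called his *hat*, for a *day* of $s$ periods. In a fraction $\lambda$ of the periods he is *on the phone* and acts at random. In the evening he compares each action's average payoff on the phone with his average payoff off the phone. If some action is ahead by more than his tolerance $\tau$, we say that he raises an *alarm*. He then draws a new hat.

At an equilibrium all alarms are false. If payoffs are random, ordinary sampling noise produces them. An error of size $\tau$ in about $s\lambda$ observations has a probability whose logarithm is of order $-s\lambda\tau^2$.

At a pure equilibrium the only noise comes from other people's phone calls. Suppose that some slip by an opponent would give the player a windfall. If too many windfalls arrive while he happens to be testing his usual action, that action appears to outperform his hat. This is a rarer event, with a log probability of order $-s\lambda\tau$.

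If no windfall is possible, the player can be misled by a different action, but only if he tries it very few times and is lucky on those occasions. The log probability is now of order $-s\lambda$. If he already receives his highest payoff, even this route is closed.

Thus an equilibrium lasts longer when no player would benefit from a change in the others' behavior, although no player knows that the others exist.

## 3 Formal definitions and main result

Let $G$ be a game with $n\ge2$ players, finite action sets $X_i$ of sizes $m_i\ge2$, and payoffs $u^i$ in $[0,1]$. Put $m=\max_i m_i$. Player $i$'s hats form the set $Z_i$ of mixed strategies whose probabilities are multiples of $1/h$. A *state* is an element of $Z=\prod_i Z_i$.

In each period each player is independently on the phone with probability $\lambda$. He then chooses an action uniformly, and otherwise he draws from his hat. Let $\hat\alpha^i_j$ be his average payoff during the day from action $j$ on the phone, and $\hat\alpha^i_0$ his average payoff off the phone. He raises an alarm if $\hat\alpha^i_j-\hat\alpha^i_0>\tau$ for some $j$. A comparison is omitted if either sample is empty.

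Players who raise alarms draw new hats independently, with every hat having probability at least $\gamma>0$. These probabilities may depend on the player's hat and his averages, but not on the date. Revision is *uniform* if all his hats are equally likely.

The states form a finite Markov chain in which every state can follow itself. Hence the distribution on day $t$ converges to a stationary distribution $\pi$. We consider any sequence of parameters for which

$$\tau\to0,\qquad \lambda=\ell\tau,\qquad h\ge1/\tau,\qquad L:=s\lambda\tau^2\to\infty,\tag{1}$$

where $\ell\in(0,1/(8n)]$ is fixed. All limits refer to this sequence. Theorems 1 and 2 also assume that

$$L\ge\ln(1/\gamma).\tag{2}$$

The parameters that Foster and Young use in their annealed procedure satisfy (1) and (2), with $n=2$ and $\ell=1/16$.

Regret testing **selects** a set $A$ of mixed profiles if $\pi(O)\to1$ for every open set $O\supseteq A$, whichever stationary distributions are chosen.

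A player $i$ is *settled* at a profile $x$ if $x_i$ is a best reply to $x_{-i}$ and $u^i$ is constant on the support of $x$. A Nash equilibrium $x$ is

- *riskless* if every player is settled;
- a *coordination equilibrium* if $u^i(b_k,x_{-k})\le u^i(x)$ for all players $i,k$ and all $b_k\in X_k$;
- a *Berge–Nash equilibrium* if $u^i(x_i,b)\le u^i(x)$ for all $i$ and all $b\in X_{-i}$;
- a *common optimum* if every player receives his highest payoff in $G$.

A pure coordination or Berge–Nash equilibrium is *firm* if player $i$'s inequalities remain true when his action on their left side is replaced by any other best reply. This is automatic at a strict equilibrium.

The game is *linked* if there is a profile $x^0$ with the following property. Whenever the members of a nonempty proper subset $S$ of the players use $x^0_S$, some player outside $S$ is unsettled, whatever the outsiders play.

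Say that $G$ has *distinct payoffs* if each $u^i$ is one-to-one on pure profiles. Such a game is linked, with $x^0$ uniform, and its riskless equilibria are exactly its strict equilibria. More generally, every game that is interdependent in the sense of Young [19] is linked.

**Theorem 1.** *Let $G$ be linked, and assume (1) and (2).*

*i) If $G$ has a pure equilibrium, regret testing selects the set of riskless equilibria.*

*ii) If $G$ has a firm pure coordination equilibrium, it selects the set of riskless coordination equilibria.*

*iii) If $G$ has a firm pure Berge–Nash equilibrium, it selects the set of riskless Berge–Nash equilibria.*

*iv) If $G$ has a common optimum, it selects the set of common optima.*

**Remark 1.** A stag hunt is linked: let $x^0$ put probability slightly less than one on the stag. By (iv), regret testers hunt the stag, however risk-dominant the hare may be.

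**Remark 2.** The selection can reverse backward induction. In an ultimatum game, let the proposer offer a share $k/K$, where $1\le k\le K-1$ and $K\ge3$. The responder chooses a threshold $t\in\{1,\dots,K\}$ and accepts if $k\ge t$. Both get zero after a rejection.

The game is linked with $x^0$ uniform, and $k=t=K-1$ is a firm Berge–Nash equilibrium. At any riskless equilibrium the responder gets at least $1/K$ for certain, so he would accept the highest offer. The Berge–Nash condition then requires that he already receive it. By (iii), the proposer learns to make the *largest* possible offer.

**Remark 3.** Theorem 1 does not depend on how new hats are drawn. It does use the form of Foster and Young's test, in which the action currently played is tested along with the others. As usual with stochastic stability, it describes the very long run.

## 4 The cost of an alarm

Let $f(z)$ be the probability that someone raises an alarm in state $z$. Call $c(z)=-\ln f(z)$ the *cost* of $z$. More generally, the cost of an event is minus the logarithm of its probability.

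Comparing the costs of states is not obviously enough, because one player's alarm may leave the others content and the process may return to where it was. We shall show that one alarm can spread to everyone at an additional cost of only $O(L)$.

Write $\mu_i=\lambda/m_i$, and let $\tilde z_i$ be player $i$'s behavior in state $z$, including his phone calls. Let $Y^i_j$ be the random payoff to action $j$ against $\tilde z_{-i}$, and $Y^i_0$ the random payoff to $z_i$. Their means are $\alpha^i_j$ and $\alpha^i_0=\sum_jz_{ij}\alpha^i_j$. We drop the superscript when the player is understood.

A player's *regret* is $\max_j\alpha_j-\alpha_0$. A state is *calm* if every regret is at most $2\tau$. Since $\sum_jz_{ij}(\alpha_j-\alpha_0)=0$, a player whose regret is at most $2\tau$ has

$$-2\tau/z_{ij}\le\alpha_j-\alpha_0\le2\tau\quad\text{whenever }z_{ij}>0.\tag{3}$$

The first lemma applies standard large-deviations methods [5] and is proved in the Appendix. Relative entropy is denoted by $D$.

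**Lemma 1.** *Assume (1) and fix a player $i$. Put $p_0=1-\lambda$, and $p_j=\mu_i$ for $j\in X_i$.*

*i) For $j\in X_i\cup\{0\}$, real $y$, and $\theta\ge0$,*

$$\Pr(\hat\alpha_j\ge y)\le(1-p_j+p_j\rho)^s\le e^{-sp_j(1-\rho)},\qquad\rho=Ee^{\theta(Y_j-y)}.$$

*The same bound holds for $\Pr(\hat\alpha_j\le y)$ with $\rho=Ee^{\theta(y-Y_j)}$.*

*ii) Uniformly over the states in which his regret exceeds $2\tau$, he raises an alarm with probability $1-o(1)$.*

*iii) Fix $\eta>0$. If the states $z$ and distributions $Q$ on $X_{-i}$ satisfy $u^i(j,Q)\ge\alpha_0+(1+\eta)\tau$ for some $j$, then*

$$c(z)\le(1+o(1))\,[\,s\mu_iD(Q\|\tilde z_{-i})+\ln2\,].$$

The notation $z\to x$ will mean that states have been chosen along a subsequence of the parameters and converge to $x$. To establish an asymptotic bound, it suffices to show that every subsequence has a further subsequence on which it holds. By part (ii), we may therefore assume that $z$ is calm whenever we bound $c(z)$ from above.

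**Lemma 2.** *Assume (1). If $z\to x$, the event that all players unsettled at $x$ raise alarms on the same day has cost $O(L)$.*

**Proof.** We may assume that each unsettled player's regret is either always above $2\tau$ or always at most $2\tau$. A player $i$ of the second kind is best-replying at $x$. So there are an action $j$ used by $x_i$ and profiles $b,b'$ in the support of $x_{-i}$ with $u^i(j,b')>u^i(j,b)$.

For each such player, alter the law of a period as follows. When he is on the phone playing $j$ and nobody else is on the phone, transfer probability $M\tau$ from $b$ to $b'$, where $M$ is a large constant. These situations are disjoint and have probability $O(\lambda)$. The conditional probabilities of $b$ and $b'$ are bounded away from zero. Hence the relative entropy per period is $O(\lambda\tau^2)$.

The alteration raises $\alpha^i_j$ by $(1-o(1))M\tau[u^i(j,b')-u^i(j,b)]$. It changes no other mean on the phone, and it changes means off the phone by $O(\lambda\tau)$. By (3), for large $M$ every unsettled player now has regret above $3\tau/2$. Under the altered law they all raise alarms with probability $1-o(1)$. Inequality (A1) in the Appendix gives the result. □

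The next lemma compares entry and exit probabilities, in the spirit of [7, Lemma 2] and of Ellison's step-by-step transitions [6].

**Lemma 3.** *Let $G$ be linked, and assume (1) and (2). Let $A$ be a set of profiles and $a$ a pure profile. Suppose that*

$$[c(a)-c(z)]/L\to\infty\quad\text{whenever }z\to x\notin A.$$

*Then regret testing selects $A$.*

**Proof.** Choose states $z^0\to x^0$, and call $z^0_i$ the *reference hat* of player $i$. By Lemma 2 and compactness, there is a constant $C$ for which the following eventually hold.

- If some but not all players hold reference hats, one of the others raises an alarm with probability at least $e^{-CL}$.
- If all hold reference hats, all raise alarms with probability at least $e^{-CL}$.

For the second statement, note that each player is unsettled at $x^0$, as we see by taking $S$ to be everyone else.

Run the chain from $\pi$, and let $F=\sum_z\pi_zf(z)$. With probability at least $F\gamma^n$, there is an alarm on day 0 and everyone who raises one draws his reference hat. On each following day, the set of players with reference hats grows with probability at least $e^{-CL}\gamma^n$, until it contains everyone. Then, with at least the same probability, all raise alarms and move to $a$.

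By (2), it follows that with probability at least $Fe^{-O(L)}$, one of the days $1,\dots,n$ has an alarm and is followed by state $a$. On the other hand, stationarity gives, for every state $z$,

$$\Pr(\text{an alarm today, and state }z\text{ tomorrow})=\pi_z-\pi_z(1-f(z))=\pi_zf(z).\tag{4}$$

Thus $Fe^{-O(L)}\le nf(a)$. For any nonempty set $B$ of states we have $\pi(B)\min_Bf\le F$, so

$$\pi(B)\le\exp\Big(\max_{z\in B}c(z)-c(a)+O(L)\Big).$$

Let $B$ consist of the states outside an open set containing $A$. Every limit point of the maximizing states lies outside $A$, so the right side tends to zero. □

## 5 Proof of Theorem 1

Recall that $s\lambda\tau=L/\tau$ and $s\lambda=L/\tau^2$.

**Step 1: upper bounds.** We claim that if $z\to x$, then eventually

$$c(z)\le\begin{cases}O(L)&\text{if $x$ is not a riskless equilibrium,}\\ O(s\lambda\tau)&\text{if $x$ is not a riskless coordination equilibrium,}\\ O(s\lambda\tau\ln(1/\tau))&\text{if $x$ is not a riskless Berge–Nash equilibrium,}\\ s\lambda&\text{if $x$ is not a common optimum.}\end{cases}\tag{5}$$

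The first line follows from Lemma 2. For the next two we may assume that $x$ is a riskless equilibrium and $z$ is calm. Some player $i$ then has an action $j$ used by $x_i$ and a profile $b\in X_{-i}$ with $u^i(j,b)>u^i(x)$.

Put $P=\tilde z_{-i}$ and $Q=(1-M\tau)P+M\tau\delta_b$, where $\delta_b$ is the point mass at $b$. By (3), Lemma 1(iii) applies when the constant $M$ is large. Since $Q\le P$ except at $b$,

$$D(Q\|P)\le Q(b)\ln\frac{Q(b)}{P(b)}\le M\tau+M\tau\ln\Big(1+\frac{M\tau}{P(b)}\Big).$$

We always have $P(b)\ge(\lambda/m)^{n-1}$, which gives the third line. If $x$ is not a coordination equilibrium, $b$ can be chosen with all but one of its coordinates in the supports of $x$. Then $\tau/P(b)$ is bounded, which gives the second line.

For the last line, choose any $i,j,b$ with $u^i(j,b)>u^i(x)$. Consider the event that $i$ plays $j$ on the phone exactly once, and meets $b$ on that occasion. Its probability is at least $s\mu_i(1-\mu_i)^s(\lambda/m)^{n-1}$. Conditional on it, $\hat\alpha_0\to u^i(x)$ in probability, so an alarm follows with probability $1-o(1)$. As $\mu_i\le\lambda/2$, the cost is at most $(1/2+o(1))s\lambda$.

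**Step 2: lower bounds.** Let the state be a pure equilibrium $a$. Fix $i$ and put $v=u^i(a)$. An alarm by $i$ requires that $\hat\alpha_0\le v-\tau/2$, or that $\hat\alpha_j\ge v+\tau/2$ for some action $j$.

The payoff $Y_0$ equals $v$ unless an opponent is on the phone. Since $\tau\ge8n\lambda$,

$$Ee^{v-\tau/2-Y_0}\le e^{-\tau/2}[1+2(n-1)\lambda]\le e^{-6\lambda}.$$

By Lemma 1(i), eventually

$$\Pr(\hat\alpha_0\le v-\tau/2)\le e^{-5s\lambda}.\tag{6}$$

Now apply Lemma 1(i) to the event $\hat\alpha_j\ge v+\tau/2$. If $j$ is not a best reply, take $\theta=1$. Then $\rho$ is bounded away from one, and the cost is at least of order $s\lambda$. If $j$ is a best reply, we use the hypothesis of each part in turn.

*Case (i).* With $\theta=1$ we get $\rho\le e^{-6\lambda}$ as above. Hence $c(a)$ is at least of order $s\lambda\tau$.

*Case (ii).* At a firm coordination equilibrium, $Y_j>v$ requires two opponents to be on the phone. This has probability at most $\tau^2$. With $\theta=\ln(1/\tau)$ we get $\rho\le e^{-\theta\tau/2}(1+\tau)$. Hence $c(a)$ is at least of order $s\lambda\tau\ln(1/\tau)$.

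*Case (iii).* At a firm Berge–Nash equilibrium, $Y_j\le v$ always. Hence $c(a)$ is at least of order $s\lambda$.

*Case (iv).* If there is a common optimum, there is a pure one. There $Y_j\le v$ for every action $j$, so $c(a)\ge5s\lambda-\ln n$.

In each case the lower bound exceeds the corresponding line of (5) by an amount of larger order than $L$. Lemma 3 completes the proof. □

## 6 Choosing among pure equilibria

In this section every riskless equilibrium is assumed to be strict. Fix a pure equilibrium $a$ and a player $i$.

Let $b$ range over the profiles in $X_{-i}$ that differ from $a_{-i}$ in exactly one coordinate. Put $g_b=u^i(a_i,b)-u^i(a)$, and $w_b=\ell/m_k$, where $k$ is the deviating player. Define

$$\Phi(\theta)=\sum_bw_b(e^{\theta g_b}-1-\theta g_b),\qquad J_i(a)=\frac1{m_i}\sup_{\theta\ge0}[\theta-\Phi(\theta)],\qquad J(a)=\min_iJ_i(a).$$

If every $g_b\le0$, then $\Phi(\theta)\le\theta/8$ and $J_i(a)=\infty$. Otherwise the supremum is attained at the unique $\theta^*>0$ with $\Phi'(\theta^*)=1$. So $J(a)$ is finite exactly when $a$ is not a coordination equilibrium.

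For a pure coordination equilibrium of a two-person game, define

$$r_i(a)=\min\left\{\frac{u^i(a)-u^i(j,a_{-i})}{u^i(j,k)-u^i(j,a_{-i})}\;:\;j\in X_i,\ k\in X_{-i},\ u^i(j,k)>u^i(a)\right\}.$$

This is the smallest frequency of the opponent's slips that lets some other action match the equilibrium payoff, among actions capable of exceeding it. It lies in $(0,1)$, except that we put $r_i(a)=\infty$ when $i$ receives his highest payoff. Let

$$H(a)=\min_i\,[r_i(a)-m_i].$$

The term $-m_i$ records that a player with more actions tests each of them less often.

**Theorem 2.** *Let $G$ be a linked game in which every riskless equilibrium is strict. Assume (1) and (2).*

*i) If $G$ has pure equilibria and none is a coordination equilibrium, regret testing selects those that maximize $J$.*

*ii) If $n=2$ and $G$ has pure coordination equilibria, it selects those that maximize $H$.*

Both indices have simple interpretations. Let $W_i(a)=\max_bg_b$ be player $i$'s largest windfall. When it is positive, $J_i(a)\sim\ln(1/\ell)/(m_iW_i(a))$ as $\ell\to0$. So for small $\ell$, the equilibria selected in (i) minimize $\max_im_iW_i(a)$.

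For (ii), suppose that two players each name a contract, receiving positive payoffs if they agree and zero otherwise. Then $r_i(a)$, when finite, is $i$'s payoff divided by his highest payoff. Regret testing maximizes the smaller of the two relative payoffs. This is the Kalai–Smorodinsky criterion, which Young [18] obtained from a process in which actions are observed.

**Proof of (i).** By (5) and Lemma 3, it suffices to prove for every pure equilibrium $a$ that

$$c(a)\ge(J(a)-o(1))s\lambda\tau,\qquad c(z)\le(J(a)+o(1))s\lambda\tau\quad\text{if }z\to a.\tag{7}$$

In state $a$, fix $i$ and $\eta\in(0,1)$. The payoffs $Y_0$ and $Y_{a_i}$ have the same law, and for each fixed real $\theta$,

$$Ee^{\theta(Y_0-\alpha_0)}=1+\tau\Phi(\theta)+O(\tau^2).$$

An alarm by $i$ requires that $\hat\alpha_0\le\alpha_0-\eta\tau$, or that $\hat\alpha_j\ge\alpha_0+(1-\eta)\tau$ for some $j$. Apply Lemma 1(i) to each event.

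- The first has cost at least of order $s\tau$, because $\eta\theta>\Phi(-\theta)$ for small $\theta>0$.
- For $j\ne a_i$, the second has cost at least of order $s\lambda$, because $a$ is strict.
- For $j=a_i$, the second has cost at least $s\mu_i\tau[(1-\eta)\theta-\Phi(\theta)-o(1)]$ for every fixed $\theta\ge0$.

Letting $\eta\to0$ and optimizing over $\theta$ proves the first half of (7).

Now let $z\to a$, let $i$ attain $J(a)$, and fix $\theta>\theta^*$. Put $P=\tilde z_{-i}$. There is $\tau'=(1-o(1))\tau$ such that $P(b)\ge\tau'w_b$ for every single deviation $b$. For these $b$ set

$$Q(b)=P(b)+\tau'w_b(e^{\theta g_b}-1).$$

Adjust the mass at $a_{-i}$ to compensate, and leave the other masses unchanged. Near the strict equilibrium $a$ we have $\alpha_{a_i}\ge\alpha_0$, so $u^i(a_i,Q)\ge\alpha_0+\tau'\Phi'(\theta)$. Since $\Phi'(\theta)>1$, Lemma 1(iii) applies.

Write $D(Q\|P)=\sum P\psi(Q/P)$, where $\psi(t)=t\ln t-t+1$. For fixed $\Delta$, the function $p\psi(1+\Delta/p)$ is nonincreasing in $p$. The term at $a_{-i}$ is $O(\tau^2)$. Therefore

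$$D(Q\|P)\le\tau'\sum_bw_b\psi(e^{\theta g_b})+O(\tau^2)=\tau'[\theta\Phi'(\theta)-\Phi(\theta)]+O(\tau^2).$$

As $\theta\downarrow\theta^*$, the bracket tends to $m_iJ_i(a)$. This proves the second half of (7).

**Proof of (ii).** Put $E_i=-s\ln(1-\mu_i)$, so that $E_i\sim s\lambda/m_i$. Fix a pure coordination equilibrium $a$ and a player $i$. Write $v=u^i(a)$ and $r=r_i(a)$.

If $r=\infty$, then by (6) an alarm by $i$ in state $a$ has cost at least $5s\lambda$. If $r<\infty$, we claim that its cost is at least

$$E_i-O(s\lambda\tau^r).\tag{8}$$

By (6), we need only bound $\Pr(\hat\alpha_j\ge v)$ for actions $j$ that can pay more than $v$. Such an action differs from $a_i$, so $\Delta=v-u^i(j,a_{-i})>0$. The definition of $r$ gives $u^i(j,k)-v\le\Delta(1-r)/r$ for every $k$. With $\theta=r\ln(1/\tau)/\Delta$,

$$Ee^{\theta(Y_j-v)}\le\tau^r+\lambda\tau^{r-1}\le2\tau^r.$$

Lemma 1(i) now bounds the probability by $(1-\mu_i)^s\exp(4s\mu_i\tau^r)$. This proves (8).

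Next suppose that $z\to a$ and $r<r'<1$. Let $(j,k)$ attain $r$, and put

$$\beta=\lambda/m,\qquad N=\lfloor s\mu_i\beta^{r'}/(2e)\rfloor.$$

Then $N$ is of order $s\lambda\tau^{r'}$, so it is of larger order than both $L$ and $\ln(1/\tau)$. Consider the event that $i$ plays $j$ on the phone exactly $N$ times, meeting $k$ on the first $\lceil r'N\rceil$ occasions and $a_{-i}$ on the rest. Its probability is eventually at least

$$(s\mu_i/N)^N(1-\mu_i)^s\beta^{r'N+1}2^{-N}\ge(1-\mu_i)^s\beta e^N.$$

On this event $\hat\alpha_j$ exceeds $v$ by at least a fixed positive amount, while $\hat\alpha_0\to v$ in conditional probability. Hence eventually

$$c(z)\le E_i-N/2.\tag{9}$$

Finally, let $a^*$ maximize $H$, and suppose that $H(a)<H(a^*)$. Let $i$ attain $H(a)$, and choose $r'\in(r_i(a),1)$ with $r'-m_i<H(a^*)$. Each player $i'$ then falls into one of three cases:

- $r_{i'}(a^*)=\infty$;
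- $m_{i'}<m_i$;
- $m_{i'}=m_i$ and $r_{i'}(a^*)>r'$.

In each case, by (6) or (8), his alarm in state $a^*$ has cost at least $E_i-o(N)$. With (9), this gives $[c(a^*)-c(z)]/L\to\infty$ whenever $z\to a$. All other limits outside the set of maximizers are covered by the proof of Theorem 1(ii). Apply Lemma 3. □

## 7 Mixed equilibria and the length of the day

Now let $G$ be a two-person game without a pure equilibrium. All costs are then $O(L)$, so Lemma 3 is too coarse. We shall instead determine the stationary distribution up to a constant factor.

An equilibrium $x$ is *regular* if unused actions are strictly inferior and, for each $i$, the linear map

$$\xi\mapsto\big(u^i(j,\xi)-u^i(x_i,\xi)\big)_{j\in\operatorname{supp}x_i}\tag{10}$$

is a bijection from the zero-sum vectors supported on $\operatorname{supp}x_{-i}$ onto the vectors $y$ with $\sum_jx_{ij}y_j=0$. Almost every game has finitely many equilibria, all of them regular [9].

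Let $\sigma_{ij}(x)$ be the standard deviation of the payoff to action $j$ against $x_{-i}$. Define the *payoff risk* of $x$ by

$$V(x)=\max_i\,m_i\sigma_i(x)^2,\qquad\text{where }\sigma_i(x)=\sum_jx_{ij}\sigma_{ij}(x).$$

Let $V^*$ be the least payoff risk of an equilibrium, and put $d=m_1+m_2-2$.

**Theorem 3.** *Let $G$ be a two-person game with distinct payoffs and finitely many equilibria, all regular and none pure. Let revision be uniform. Assume (1), $h\tau\to\infty$, and*

$$\frac{s\lambda\tau^2}{\ln(1/\tau)}\to\kappa\in[0,\infty].$$

*i) If $\kappa>2dV^*$, regret testing selects the equilibria that minimize $V$.*

*ii) If $\kappa<2dV^*$, the total variation distance between $\pi$ and the uniform distribution $U$ on $Z$ tends to zero.*

Learning and selection therefore begin at the same day length. Since standard deviations are at most $1/2$, the threshold is at most $m(m-1)$. The sufficient bound in [7] has $\kappa\ge7000m^2(m-1)$.

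The proof also shows that above the threshold the state is calm with probability tending to one, so that behavior is a $3\tau$-equilibrium. In these games, days of order $\varepsilon^{-3}\ln(1/\varepsilon)$ thus suffice for $\varepsilon$-equilibrium, compared with $\varepsilon^{-6}\ln(1/\varepsilon)$ in [7].

The next two lemmas assume the hypotheses of Theorem 3. Since payoffs are distinct and behavior has full support, eventually $f(z)>0$ in every state. For $B\subseteq Z$, define

$$\omega(B)=|Z|^{-1}\sum_{z\in B}e^{c(z)}.$$

**Lemma 4.** *The ratio of $\pi(B)$ to $\omega(B)/\omega(Z)$ is eventually bounded above and below by positive constants, uniformly over nonempty sets $B$.*

**Proof.** Let $K$ be the transition matrix conditional on an alarm. Each step of $K$ redraws one or both hats uniformly. By (4), the distribution $\nu_z=\pi_zf(z)/F$ is stationary for $K$. It suffices to bound $\nu/U$ above and below.

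Neither player has a strategy that is a best reply to everything, for then $G$ would have a pure equilibrium. By compactness and continuity, there is therefore $\delta>0$ with the following property. Eventually, whatever hat player 2 holds, at least a fraction $\delta$ of player 1's hats give player 2 a regret of at least $\delta$. The same holds with the roles reversed.

If player 2 does not redraw at some step of $K$, then player 1 does. By Lemma 1(ii), player 2 therefore redraws within two steps with probability at least $\delta/2$, from any state. Decompose according to his most recent draw. The marginal probability of any hat $q$ satisfies

$$\nu_2(q)\le\frac1{|Z_2|}\sum_{t\ge0}(1-\delta/2)^{\lfloor t/2\rfloor}=\frac4{\delta|Z_2|}.$$

The same bound holds for player 1. Stationarity now gives

$$\nu(p,q)\le\frac{\nu_2(q)}{|Z_1|}+\frac{\nu_1(p)}{|Z_2|}+\frac1{|Z|}\le\frac{1+8/\delta}{|Z|}.$$

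Let $T$ be the set of states in which both regrets exceed $2\tau$. Since payoffs are distinct, neither player is best-replying at Lebesgue-almost every mixed profile. Hence $U(T)\to1$, and the upper bound gives $\nu(T)\to1$. From $T$ both players redraw with probability $1-o(1)$. So $\nu=\nu K\ge(1-o(1))U$. □

**Lemma 5.** *Every calm state lies within $O(\tau)$ of an equilibrium. The set $B_x$ of calm states near the equilibrium $x$ satisfies*

$$\omega(B_x)=\tau^d\exp\left(\frac{(1+o(1))L}{2V(x)}\right).$$

**Proof.** Suppose that calm states $z$ converge to $x$. Then $x$ is an equilibrium. Its unused actions are strictly inferior, so they have probability $O(\tau)$ in $z$. For its used actions, (3) gives $\alpha_j-\alpha_0=O(\tau)$. Injectivity of (10) then gives $z=x+O(\tau)$. This proves the first assertion, and shows that $U(B_x)=O(\tau^d)$.

By regularity, the two supports of $x$ have the same size, which is at least two. Hence every $\sigma_{ij}$ is positive.

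*Upper bound.* Let $z\in B_x$, and let $i$ attain $V(x)$. Pass to a subsequence on which $(\alpha_j-\alpha_0)/\tau\to y_j$ for each used action $j$. Unused actions have $\alpha_j<\alpha_0$, so $\sum_jx_{ij}y_j\ge0$. Thus

$$\sum_jx_{ij}(1-y_j)\le1=\sum_jx_{ij}\sigma_{ij}/\sigma_i.$$

Some used action $j$ therefore has $1-y_j\le\sigma_{ij}/\sigma_i$. For $P=\tilde z_{-i}$ and fixed $\eta>0$, put

$$Q(k)=P(k)\left[1+\frac{(1+\eta)\tau}{\sigma_i\sigma_{ij}}\big(u^i(j,k)-\alpha_j\big)\right].$$

This raises the mean payoff to $j$ by $(1+\eta+o(1))\tau\sigma_{ij}/\sigma_i$, so Lemma 1(iii) applies. Moreover

$$D(Q\|P)\sim\frac{(1+\eta)^2\tau^2}{2\sigma_i^2}.$$

Letting $\eta\to0$ gives $\max_{B_x}c\le(1+o(1))L/(2V(x))$.

*Lower bound.* For each player and each used action, put $y_{ij}=1-\sigma_{ij}/\sigma_i$. Then $\sum_jx_{ij}y_{ij}=0$. Consider a profile $x+\tau\xi$ with the same supports as $x$. For used actions,

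$$(\alpha^i_j-\alpha^i_0)/\tau\to u^i(j,\zeta)-u^i(x_i,\zeta),\qquad\zeta=\xi_{-i}+\ell(\mathrm{unif}-x_{-i}),$$

where $\mathrm{unif}$ is the uniform distribution on $X_{-i}$. By surjectivity of (10), we can choose $\xi$ so that these limits equal $y_{ij}$ for both players.

Fix a small $\eta>0$. For small $\delta>0$, all states within $\delta\tau$ of $x+\tau\xi$ are eventually calm and satisfy $|(\alpha^i_j-\alpha^i_0)/\tau-y_{ij}|\le\eta$. Since $h\tau\to\infty$, their share of $Z$ is at least a constant times $\tau^d$.

In such a state, an alarm by $i$ requires that $\hat\alpha_0\le\alpha_0-\eta\tau$, or that $\hat\alpha_j\ge\alpha_0+(1-\eta)\tau$ for some $j$. Apply Lemma 1(i). With $\theta=\eta\tau$, the first event has cost at least of order $s\tau^2$. With $\theta=1$, the second has cost at least of order $s\lambda$ if $j$ is unused. Both are of larger order than $L$.

If $j$ is used, the second event implies $\hat\alpha_j\ge\alpha_j+t\tau$, where $t=\sigma_{ij}/\sigma_i-2\eta$. Taking $\theta=t\tau/\sigma_{ij}^2$ gives

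$$\rho=1-\frac{t^2\tau^2}{2\sigma_{ij}^2}+o(\tau^2).$$

The cost is thus at least $(1-o(1))Lt^2/(2m_i\sigma_{ij}^2)$. As $\eta\to0$, the coefficient of $L$ tends to $1/(2m_i\sigma_i^2)\ge1/(2V(x))$. Summing over these states proves the lower bound. □

**Proof of Theorem 3.** By Lemma 1(ii), eventually $e^{c(z)}\le2$ at every state that is not calm. These states have total weight at most 2 under $\omega$. Also $\omega(Z)\ge1$.

Suppose that $\kappa>2dV^*$, and let $x$ minimize $V$. By Lemma 5, $\omega(B_x)\to\infty$, and $\omega(B_{x'})/\omega(B_x)\to0$ whenever $V(x')>V^*$. Lemma 4 gives (i).

Suppose that $\kappa<2dV^*$. Then $\omega(B_x)\to0$ for every equilibrium $x$. By Lemma 4, the calm states have vanishing probability, and $\pi/U$ is bounded on the others. Hence $\pi(T)\to1$, with $T$ as in the proof of that lemma. Both players redraw with probability tending to one, so $\pi\ge(1-o(1))U$. This gives (ii). □

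The Appendix shows that ties in $J$, $H$ and $V$ occur only on null sets of games. Combining the three theorems gives the following.

**Corollary.** *Let revision be uniform, and assume (1), $h\tau\to\infty$ and $L\ge m^2\ln(1/\gamma)$. Then regret testing selects a single Nash equilibrium in almost every two-person game. It is the pure coordination equilibrium with the largest $H$, if there is one. Failing that, it is the pure equilibrium with the largest $J$. If there is no pure equilibrium, it is the equilibrium with the smallest $V$.*

With three or more players, Theorems 1 and 2 select a single equilibrium in almost every game that has a pure equilibrium and at most one pure coordination equilibrium. For such numbers of players we have not ranked coordination equilibria beyond Theorem 1, nor treated games without pure equilibria.

## Appendix

**Proof of Lemma 1.** Give a period the label $j$ if player $i$ plays $j$ on the phone, and the label 0 if he is off the phone. Conditional on the labels, his payoffs are independent with laws $Y_j$. The number $N_j$ of periods labelled $j$ is binomial with parameters $s$ and $p_j$.

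Markov's inequality gives $\Pr(\hat\alpha_j\ge y\mid N_j)\le\rho^{N_j}$. Taking expectations proves (i). The lower tail is treated in the same way.

With probability tending to one, $N_j\ge sp_j/2$ for every label. The conditional variance of each average is then at most $2/(s\mu_i)=o(\tau^2)$. So for every fixed $\eta>0$, all averages lie within $\eta\tau$ of their means with probability $1-o(1)$, uniformly over states. This proves (ii). The argument applies equally to any altered law under which the periods are independent and identically distributed and the labels keep their probabilities.

Suppose that such an altered law has relative entropy $D_1$ per period. Let an event have probability $q>0$ under the altered law and $p$ under the true one. Relative entropy cannot increase when we record only whether the event occurred, so

$$sD_1\ge q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}\ge q\ln\frac1p-\ln2.$$

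Hence

$$-\ln p\le(sD_1+\ln2)/q.\tag{A1}$$

For (iii), let the opponents' actions have law $Q$ in the periods labelled $j$. Then $D_1=\mu_iD(Q\|\tilde z_{-i})$, and player $i$ raises an alarm with probability $q\to1$. □

**Ties are nongeneric.** By Fubini's theorem it suffices in each case to vary some payoffs while holding the others fixed.

*The index $J$.* Distinct strict equilibria $a,a'$ differ in at least two coordinates. So $t=u^i(a)$ enters $J_i(a)$, but does not enter any $J_{i'}(a')$. On the interval $t<\max_bu^i(a_i,b)$, where $J_i(a)$ is finite, it is analytic in $t$ by the implicit function theorem. It tends to infinity at the right endpoint. Hence it takes each value at most countably often, and finite ties are null.

*The index $H$.* In each ratio defining $r_i(a)$, the payoff $u^i(a)$ is the only one that appears in the numerator and not in the denominator. Ratios belonging to different equilibria are therefore different rational functions, and agree only on a null set. A finite tie in $H$ requires such an agreement. With distinct payoffs, at most one equilibrium has $H=\infty$.

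*The index $V$.* Let $x\ne x'$ be regular equilibria of a game with distinct payoffs and no pure equilibrium. Scaling $u^1$ leaves the equilibria and $\sigma_2$ unchanged, and scales $\sigma_1$. So ties between different players' terms are null. By symmetry it remains to exclude $\sigma_1(x)=\sigma_1(x')$.

Regular equilibria have different supports. We may assume that the support $S_1\times S_2$ of $x$ contains a cell outside the support of $x'$. For fixed supports, $x_2$ is a rational function of $u^1$, and $x_1$ is a rational function of $u^2$. Each involves only the cells in the support.

The variances $\sigma_{1j}(x)^2$, $j\in S_1$, are rational in $u^1$. Stretching one row about its mean leaves $x_2$ unchanged and alters only that row's variance. So for almost every $u^1$, these variances are not all equal. Fix such a $u^1$.

As $u^2$ varies, $x_1$ ranges over all distributions with support $S_1$. Thus $\sigma_1(x)$ is a nonconstant rational function of $u^2$. The payoff $u^2(j,k)$ enters the equations for $x_1$ only through $\sum_{j'}x_{1j'}u^2(j',k)$. Hence

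$$\frac{\partial\sigma_1(x)}{\partial u^2(j,k)}=x_{1j}\chi_k$$

for some rational functions $\chi_k$. At least one $\chi_k$ is not identically zero, and by symmetry among the columns in $S_2$, none is. So $\sigma_1(x)$ depends on every cell of $S_1\times S_2$, including one on which $\sigma_1(x')$ does not depend. Their difference is a nonzero rational function of $u^2$, and vanishes only on a null set. □
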